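# Timeline-Based Planning over Dense Time: A Complexity Dichotomy for Trigger-Rule Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which shapes of trigger rules make timeline-based planning (TP) hard over dense time, for finite timelines. Bozzelli, Molinari, Montanari and Peron proved TP decidable when trigger rules are *simple* and refer only to the *future*, and EXPSPACE-complete when they also avoid singular intervals. We replace these three restrictions by one weaker condition on the pattern of interval atoms in each disjunct of a rule. TP with such *non-punctual* rules is **EXPSPACE-complete** under the standard semantics. The condition is exact: any single punctual pattern, together with qualitative rules, makes TP **non-primitive recursive**. We also obtain a PSPACE-complete subclass and a decidable, $\mathbf F_{\omega^\omega}$-complete superclass, each extending the corresponding class of future simple rules. In particular, TP with simple rules under the standard semantics is EXPSPACE-complete for non-singular intervals, and PSPACE-complete for intervals that are unbounded or left-closed at $0$. Both cases had been left open.

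## 1 Introduction

In this paper, we locate the boundary of elementary complexity for timeline-based planning over dense time. A planning domain consists of state variables and synchronization rules. Each variable evolves along a timeline, which is a finite sequence of tokens. A *trigger rule* demands, for every token with a given value, some tokens standing in prescribed temporal relations with it. A *trigger-less rule* makes such a demand once.

Over discrete time, TP is EXPSPACE-complete [11], and its qualitative fragment is PSPACE-complete [10]. Over dense time, it is NP-complete with trigger-less rules only [7]. It is undecidable already with *simple* trigger rules, in which each non-trigger name occurs in at most one interval atom [5].

The main theorem of Bozzelli, Molinari, Montanari and Peron [4] (see also [7]) concerns simple rules under the *future semantics*. This problem is decidable. It is in EXPSPACE for non-singular intervals, and in PSPACE for intervals that are unbounded or left-closed at $0$. The last two cases were left open under the standard semantics. Later, future TP with arbitrary rules was proved undecidable, even for the latter intervals [6]. Arbitrary rules become PSPACE-complete under the *weak minimal* semantics [8], which changes their meaning by requiring witnesses at minimal distance from the trigger.

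We keep the standard semantics and classify the *pattern* of each disjunct of a rule, that is, its system of interval atoms. Informally, a pattern is *punctual* if it can tie an arbitrarily short trigger to another arbitrarily short token at a fixed non-zero distance. We prove the following results. Constants are written in binary, and token durations, time-point atoms and trigger-less rules are unrestricted.

1. TP with non-punctual rules is EXPSPACE-complete. These rules may refer to the past, be non-simple, and contain singular intervals.
2. For every punctual pattern, TP with that pattern and qualitative ones is not primitive recursive. Thus the non-punctual patterns form the largest class that contains the qualitative patterns and has an elementary TP problem.
3. TP is PSPACE-complete for *light* rules, in which no cycle of constraints carries two non-zero constants.
4. TP is decidable, and $\mathbf F_{\omega^\omega}$-complete, for *forward* rules, in which non-punctual patterns are joined in a tree by exact forward delays.

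Items 1, 3 and 4 extend the three parts of the main theorem of [4].

Weakenings of punctuality are well studied in temporal logic. Examples are MITL [2], flat fragments of MTL [3], partially punctual MTL [17], and the non-adjacent and unilateral fragments of TPTL [14, 15, 16]. In particular, [16] shows that open constraints can be as hard as singular ones. Synchronization rules compare many endpoints with one another in both directions of time, and we translate them directly into timed automata.

We borrow several ideas. Serving many obligations with few witnesses and clocks goes back to [2]. Closure of monotone constraints under minimum and maximum is classical [13]. Automata that track partial matches of rules are used in [10]. Encoding a faulty channel by a fixed delay comes from [18]. The new steps are the choice of sparse witnesses for every non-punctual pattern and the extraction of a delay from every punctual one.

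**Organization of the paper.** Section 2 presents TP and the classes of patterns. Section 3 proves the upper bounds. Section 4 proves hardness for punctual patterns, and Section 5 gives the remaining lower bounds.

## 2 Preliminaries

We write $\mathit{Intv}$ for the set of intervals of non-negative reals with endpoints in $\mathbb N\cup\{\infty\}$. Its subset $\mathit{Intv}_{(0,\infty)}$ consists of the intervals that are unbounded or left-closed at $0$. An interval $[a,a]$ is *singular*.

### 2.1 The TP problem

We use the framework of [4]. A *state variable* $x$ has a finite set $V_x$ of values, a transition function $T_x:V_x\to2^{V_x}$ and a duration function $D_x:V_x\to\mathit{Intv}$. A *timeline* for $x$ is a non-empty finite sequence of *tokens* $(v_0,d_0)\cdots(v_n,d_n)$ with $d_i\in D_x(v_i)$ and $v_{i+1}\in T_x(v_i)$. Token $i$ starts at time $\sum_{h<i}d_h$ and ends $d_i$ later. We often view it as a closed interval. A *multi-timeline* has one timeline for each variable.

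A token name $o$ has two *endpoints* $\mathsf s(o)$ and $\mathsf e(o)$, which denote its start and end times. Let $e,e'\in\{\mathsf s,\mathsf e\}$, $I\in\mathit{Intv}$ and $n\in\mathbb N$. The *interval atom* $o\le^{e,e'}_Io'$ means $e'(o')-e(o)\in I$. A *time-point atom* states that $n-e(o)\in I$, or that $e(o)-n\in I$. An *existential statement* has the form
$$\exists o_1[x_1=v_1]\cdots\exists o_n[x_n=v_n].\,\mathcal C,$$
where $\mathcal C$ is a conjunction of atoms. Distinct names may denote the same token.

A *trigger rule* $o_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_k$ holds if every token of $x_0$ with value $v_0$, taken as $o_0$, satisfies some $\mathcal E_i$. A *trigger-less rule* $\top\to\mathcal E_1\vee\dots\vee\mathcal E_k$ has no free name and holds if some $\mathcal E_i$ does. A *domain* $P$ is a finite set of variables and rules. A *plan* is a multi-timeline satisfying all the rules, and the *TP problem* asks whether a plan exists.

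A statement of a trigger rule is *simple* if each name other than $o_0$ occurs in at most one interval atom. Its *future version* adds the atom $o_0\le^{\mathsf s,\mathsf s}_{[0,\infty[}o$ for every quantified name $o$. *Future TP* is TP applied to the future versions.

### 2.2 Patterns of trigger rules

The *pattern* of a statement consists of its names, with the trigger $o_0$ distinguished, and its interval atoms. It omits variables, values and time-point atoms.

Each interval atom is a conjunction of one or two *bounds*
$$\alpha+c\prec\beta,$$
where $\alpha,\beta$ are endpoints, $c\in\mathbb Z$ and ${\prec}\in\{<,\le\}$. We also count $\mathsf s(o)\le\mathsf e(o)$ as a bound, for each name $o$. A bound is *metric* if $c\ne0$. The *graph* of the pattern is the multigraph on the names that has, for each bound, an edge from the name of $\alpha$ to the name of $\beta$.

A *solution* assigns reals to the endpoints so that all bounds hold. A *weak solution* satisfies all bounds with $\le$ in place of $\prec$. A bound is *tight* at a weak solution $z$ if $z(\alpha)+c=z(\beta)$.

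**Definition 1.** A pattern is *punctual* if it has a solution, and there are a weak solution $z$ and a set $H$ of names containing $o_0$ such that:

- **(P1)** for each $o\in H$, both endpoints of $o$ have the same value $z(o)$, and these values are not all equal;
- **(P2)** the tight bounds between names of $H$ make $H$ strongly connected;
- **(P3)** no bound between a name in $H$ and a name outside $H$ is tight.

The atom $o_0\le^{\mathsf s,\mathsf s}_{[1,1]}o$ is punctual. So is $o_0\le^{\mathsf s,\mathsf s}_{]1,\infty[}o\wedge o_0\le^{\mathsf e,\mathsf e}_{[0,1[}o$, although it fixes no distance.

For a non-punctual example, require that $o_0$ lie within a window $o_1$. Require also a token $o_2$ that starts exactly $2$ units after $o_1$ starts, and ends between $3$ and $5$ units before $o_0$ starts. The window has length at least $5$ in every weak solution, so $o_1\notin H$. The two bounds between $o_2$ and $o_0$ are never both tight. This pattern is therefore non-punctual, although it is non-simple, refers to the past, and has a singular interval.

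**Definition 2.** A pattern is:

- *qualitative* if it has no metric bound;
- *acyclic* if its atoms between distinct names, taken as undirected edges, form a forest without parallel edges;
- *light* if no simple cycle of its graph contains two metric bounds, where directions are ignored and two parallel edges form a cycle.

The *forward* patterns form the least class that contains the non-punctual ones and is closed under *linking*. To link patterns $\Gamma_1,\Gamma_2$ with disjoint names, take their union and add one atom $o\le^{e,e'}_{[a,a]}o'$. Here $a\ge1$, $o$ is a name of $\Gamma_1$, and $o'$ is the trigger of $\Gamma_2$. The result has the trigger of $\Gamma_1$.

A trigger rule has one of these properties if the patterns of all its statements do.

**Proposition 3.**

1. *Light patterns are non-punctual.*
2. *Qualitative patterns are light. For intervals in $\mathit{Intv}_{(0,\infty)}$, so are acyclic patterns and future versions of simple statements.*
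3. *Simple statements are acyclic. An acyclic pattern is non-punctual if no atom between $o_0$ and another name is singular.*
4. *The future version of a simple statement is non-punctual if it has no atom $o_0\le^{e,e'}_{[a,a]}o$ with $a\ge1$ and $o\ne o_0$. In all cases, it is equivalent to a forward statement.*

*Proof.* (1) In a punctual pattern, some tight metric bound joins two distinct names of $H$. By (P2), it lies on a simple directed cycle of tight bounds. The constants on this cycle sum to $0$, so the cycle has a second metric bound.

(2) The first assertion is immediate. An atom with an interval in $\mathit{Intv}_{(0,\infty)}$ has at most one metric bound. In an acyclic pattern, a simple cycle uses bounds of at most one atom. In the future version of a simple statement, it uses bounds of at most one original atom, because each component left by deleting $o_0$ is incident with at most one such atom.

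(3) In a simple statement, every name other than $o_0$ is incident with at most one atom, so the pattern is acyclic. A punctual pattern has a simple tight cycle of length at least $2$ through $o_0$. In an acyclic pattern, this cycle consists of the two bounds of one atom, which is then singular.

(4) Suppose the pattern is punctual, and take $o\in H$ with $z(o)\ne z(o_0)$. A name sharing no original atom with $o_0$ has no directed path to $o_0$. Hence $o$ shares its only original atom with $o_0$ and has no other neighbour. The future atom of $o$ gives $z(o)>z(o_0)$ and is not tight. By (P2), both bounds of the original atom are tight, so that atom has the excluded form.

Now consider any atom of that form. Delete the future atom of $o$. Add a fresh name $\hat o$ with the variable, value and time-point atoms of $o$, with a future atom, and with $o_0\le^{e,e'}_{[0,a]}\hat o$. The old statement implies the new one by taking $\hat o=o$. Conversely, the later of the two tokens $o,\hat o$ meets all the old requirements on $o$. After all these replacements, each such $o$ is a one-name pattern attached by a link, and the rest is non-punctual by the first part. ∎

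Table 1 collects the results.

| Trigger rules (standard semantics) | Complexity of TP | Status in [4] |
|---|---|---|
| Simple, intervals in $\mathit{Intv}_{(0,\infty)}$ | PSPACE-complete | open |
| Simple, non-singular intervals | EXPSPACE-complete | open |
| Light | PSPACE-complete | future simple, $\mathit{Intv}_{(0,\infty)}$ case |
| Non-punctual | EXPSPACE-complete | future simple, non-singular case |
| Forward | $\mathbf F_{\omega^\omega}$-complete | future simple case decidable |
| Qualitative and any one punctual pattern | $\mathbf F_{\omega^\omega}$-hard | particular rules non-primitive recursive-hard |

*Table 1: Complexity of TP according to the patterns of trigger rules.*

## 3 Solving the TP problem with non-punctual and forward trigger rules

Subsection 3.1 lists the known results that we use. Subsection 3.2 shows that witnesses can be chosen so that a few reference times account for all their bounds. Subsection 3.3 turns these reference times into clocks.

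### 3.1 Timed automata and the logic MTL

We consider finite timed words with non-decreasing timestamps. A *timed automaton* (TA) is a nondeterministic finite automaton with clocks, all initially $0$. A transition reads a letter, compares clocks with integers, and then resets some clocks. Non-emptiness is decided by a search in the region graph [1]. When transitions can be guessed and checked on the fly, the search takes space polynomial in the number of clocks and in the bit lengths of states, transitions and constants.

*Metric Temporal Logic* (MTL) has Boolean connectives and the modality $\varphi\,\mathsf U_I\,\psi$. This holds if $\psi$ holds at a later position at a distance in $I$, and $\varphi$ holds strictly in between. We use the derived modalities $\mathsf F_I$ and $\mathsf G$, the latter including the current position.

MTL satisfiability over finite words is decidable [18] and belongs to $\mathbf F_{\omega^\omega}$ [19]. This is the class of hyper-Ackermannian problems. It is closed under primitive recursive reductions, and its hard problems are not primitive recursive [19].

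### 3.2 Sparse certificates for trigger rules

Fix a statement $\mathcal E$ of a trigger rule, with $m$ names, and a multi-timeline $\Pi$. Let $K\ge1$ bound the absolute values of the constants in the bounds of $\mathcal E$.

An *assignment* maps each name to a position in the timeline of its variable. Assignments are ordered pointwise. A *match* is an assignment $\mu$ that has the required values and satisfies all atoms. We write $t_\mu(\alpha)$ for the time of endpoint $\alpha$, and call $\mu(o_0)$ the *trigger* of $\mu$.

A condition on assignments is *monotone* if it concerns one name only, or has the form $f(\mu(o))\prec g(\mu(o'))$ with $f,g$ non-decreasing. Start and end times are non-decreasing along a timeline, so matches are defined by monotone conditions.

**Lemma 4.** *A non-empty set $M$ of assignments defined by monotone conditions has a least and a greatest element. It also contains a chain with the same set of triggers as $M$.*

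*Proof.* Let $\mu,\nu$ satisfy a condition of the second form, with $\mu(o')\le\nu(o')$. Then
$$f(\min(\mu(o),\nu(o)))\le f(\mu(o))\prec g(\mu(o')),$$
so $\min(\mu,\nu)$ satisfies it. The argument for maxima is symmetric, and one-name conditions are clearly preserved. Since $M$ is finite, the first assertion follows.

For each trigger $i$, let $\mu_i$ be the least element of $M$ with that trigger. If $i<j$, then $\min(\mu_i,\mu_j)$ has trigger $i$, so $\mu_i\le\mu_j$. ∎

A set $X\subseteq\mathbb R$ *certifies* the bound $\alpha+c\prec\beta$ in a match $\mu$ if
$$t_\mu(\alpha)\le\xi\le t_\mu(\beta)-c\quad\text{for some }\xi\in X.$$
There are finitely many matches, so $X$ can always be reduced to a finite set. Certification is a monotone condition: it says that the first point of $X\cup\{\infty\}$ at or after $t_\mu(\alpha)$ is at most $t_\mu(\beta)-c$.

**Definition 5.** The statement $\mathcal E$ has *width at most* $W\ge1$ if, for every $\Pi$, there are sets $X_b$, one for each bound $b$, such that:

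- if $b$ has constant $c$, every closed interval of length $|c|$ contains at most $W$ points of $X_b$;
- every trigger of a match is the trigger of a match in which each $b$ is certified by $X_b$.

For a non-metric bound, the set of all start and end times in $\Pi$ will do. So only metric bounds need attention.

**Proposition 6.** *A non-punctual statement has width at most $(2mK)^{O(m^2)}$.*

*Proof.* We change each match, keeping its trigger, until all its tokens but one local group come from a sparse set.

**Grids.** Let $Z_0=\mathbb Z$. Let $Y_k$ be the set of start and end times of the tokens that meet $Z_k$, on the at most $m$ timelines mentioned by $\mathcal E$. Put
$$Z_{k+1}=Z_k\cup\{y+c\mid y\in Y_k,\ c\in\mathbb Z,\ |c|\le mK\}.$$

The *density* of a set is its largest number of points in an interval $[n,n+1]$ with $n\in\mathbb Z$. A token that meets $Z_k$ and has an endpoint in $[n,n+1]$ meets $Z_k$ within $[n,n+1]$, because $n,n+1\in Z_k$. The tokens of one timeline that contain a given point have at most three distinct start and end times altogether. Hence each step multiplies the density by at most $1+3m(2mK+1)\le10m^2K$. The density of $Z_{m+1}$ is thus at most
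$$D=2(10m^2K)^{m+1}.$$

Fix a match $\mu$ and put $t=t_\mu$. Let $A_k$ be the set of names whose tokens meet $Z_k$. These sets increase with $k$, so $A_k=A_{k+1}$ for some $k\le m$. Fix such a $k$. Call the names in $A_k$ and their endpoints *pinned*, and call the other names *loose*. Then:

- **(a)** the token of a loose name lies in a *gap* of $Z_{k+1}$, that is, an open interval between consecutive points;
- **(b)** if $\alpha$ is pinned, then $t(\alpha)+c\in Z_{k+1}$ for every integer $c$ with $|c|\le mK$.

**The component of the trigger.** The vector $z=\lfloor t\rfloor$ is a weak solution. By (a), both endpoints of a loose name $o$ have the same value $z(o)$. Put $f=t-z$.

A bound $\alpha+c\prec\beta$ that is tight at $z$ gives $f(\alpha)\le f(\beta)$. If it is not tight, then every $t'$ with $\lfloor t'\rfloor=z$ satisfies
$$t'(\alpha)<z(\alpha)+1\le t'(\beta)-c.\tag{1}$$
In that case the bound holds for $t'$ and is certified by $\mathbb Z$.

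Let $G$ be the directed graph whose vertices are the loose names and the pinned *endpoints*, with an edge for each bound tight at $z$.

**Claim 7.** *No strongly connected component of $G$ contains both a loose name and a pinned endpoint.*

Consider a walk $\alpha\to o_1\to\dots\to o_j\to\beta$, where $j\ge1$, the $o_i$ are loose, and $\alpha,\beta$ are pinned. Each $o_i$ is reachable from $\alpha$ by at most $m$ tight edges, so $|z(o_i)-z(\alpha)|\le mK$. By (b), the point $z(o_i)+f(\alpha)$ belongs to $Z_{k+1}$. By (a), it lies outside the token of $o_i$. Therefore
$$f(\alpha)\le f(\mathsf e(o_i))\quad\text{implies}\quad f(\alpha)<f(\mathsf s(o_i)).$$
The first edge gives the premise for $o_1$. Each edge $o_i\to o_{i+1}$ gives $f(\mathsf s(o_i))\le f(\mathsf e(o_{i+1}))$. By induction, $f(\alpha)<f(\mathsf s(o_j))\le f(\beta)$.

Edges between pinned endpoints do not decrease $f$. A closed walk through both kinds of vertex would therefore give $f(\alpha)<f(\alpha)$. This proves the claim.

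If $o_0$ is loose, let $H$ be its strongly connected component in $G$. By Claim 7, $H$ consists of loose names. If $o_0$ is pinned, let $H=\emptyset$. Give *rank* $0$ to the vertices of $H$, rank $1$ to the other vertices reachable from $H$, and rank $-1$ to the rest. Ranks do not decrease along edges, and they increase along edges that enter or leave $H$.

Add one third of the rank to the value of $z$ at each vertex. Tight bounds remain weakly satisfied. Non-tight bounds had slack at least $1$, so they remain satisfied and non-tight. If $H\ne\emptyset$, the new weak solution satisfies (P2), (P3) and the first half of (P1). The pattern has the solution $t$ and is non-punctual. We conclude:

- **(c)** $z$ is constant on $H$.

**Changing the witnesses.** A *cluster* is a connected component of the subgraph of $G$ induced by the loose names, with directions ignored. The *type* of a cluster $C$ consists of $k$, the set $C$, and the gap of $Z_{k+1}$ containing the token of each name in $C$.

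Given a type, consider the assignments of $C$ that have the required values, put each token inside its gap, and satisfy all bounds among names of $C$. The restriction of $\mu$ is one of them. By Lemma 4, there are a least and a greatest one. For fixed $\Pi$, they depend only on the type.

Define $\mu'$ as follows:

- pinned names and names in $H$ keep their tokens;
- loose names of rank $-1$ use the least assignment for the type of their cluster;
- loose names of rank $1$ use the greatest one.

The trigger is unchanged. Every loose token stays in its gap, so integer parts and time-point atoms are preserved. Non-tight bounds hold by (1). Bounds among pinned endpoints are unaffected. A bound between a pinned endpoint and a loose name compares an endpoint of that name with a point of $Z_{k+1}$, by (b), and is also preserved.

It remains to check a tight bound $\alpha+c\prec\beta$ between loose names. It lies within one cluster. Since ranks do not decrease along it, its two ends use assignments $\nu\le\nu'$ of that cluster. Then
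$$t_\nu(\alpha)+c\prec t_\nu(\beta)\le t_{\nu'}(\beta).$$
Thus $\mu'$ is a match.

**The certificates.** Let $Y$ consist of $Z_{m+1}$ and the endpoint times of the least and greatest assignments of all types that arise from matches. In $\mu'$, every name outside $H$ has both endpoint times in $Y$. By (c), a tight metric bound has an end outside $H$. Hence
$$X_b=Y\cup(Y-c)$$
certifies every metric bound $b$ with constant $c$. The non-tight ones are covered by (1), since $\mathbb Z\subseteq Y$.

A type that contributes a point in $[n,n+1]$ has all its gaps in $[n-mK,n+mK+1]$, because its cluster is connected by tight bounds. There are at most $(m+1)((2mK+1)D+1)^m$ such types, and each contributes at most $4m$ points. So $Y$ has density $(2mK)^{O(m^2)}$. Since $|c|\le K$, the bound on the width follows. ∎

**Proposition 8.** *A light statement has width at most $8m+6$.*

*Proof.* We certify the metric bounds one at a time. Suppose that the matches in which the earlier bounds are certified cover all triggers of matches. By Lemma 4, some chain of them does too. Let $b:\alpha+c\prec\beta$ be the next metric bound, and put $d=|c|$.

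Let $B$ be the biconnected block of the graph that contains the edge $b$. A loop or a bridge is a block on its own. Any two edges of a block lie on a common simple cycle, so $b$ is the only metric bound in $B$. Deleting the edges of $B$ leaves its names in distinct connected components, which we call their *branches*.

Consider a match $\mu$ of the chain. If $\lfloor t_\mu(\alpha)/d\rfloor+c/d<\lfloor t_\mu(\beta)/d\rfloor$, then $d\mathbb Z$ certifies $b$, as in (1). Otherwise there is $g\in d\mathbb Z$ such that one of $t_\mu(\alpha),t_\mu(\beta)$ lies in $[g-d,g[$ and the other in $[g,g+d[$. We then call $\mu$ *critical at* $g$.

The *profile* of such a match classifies each name of $B$ as:

- *early*, if it ends before $g$;
- *late*, if it starts at or after $g$;
- *crossing*, otherwise.

A timeline has at most one crossing token. Along the chain, each name changes class at most twice, so at most $2m+1$ profiles occur at $g$. For each of them, let $\mu^-$ and $\mu^+$ be the first and last matches of the chain that are critical at $g$ with that profile.

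Let $X_b$ consist of $d\mathbb Z$ and all the points $t_{\mu^-}(\alpha)$ and $t_{\mu^+}(\beta)-c$. An interval $[nd,(n+1)d[$ receives such points from only one $g$, so it contains at most $4m+3$ points of $X_b$. A closed interval of length $d$ contains at most $8m+6$.

Let $\mu$ be critical at $g$. Let $S_\alpha$ be its set of early names if $t_\mu(\alpha)<g$, and its set of late names otherwise. Let $S_\beta$ be the other of these two sets. The name of $\alpha$ is crossing or belongs to $S_\alpha$, and likewise for $\beta$.

Suppose that $o_0$ is in no branch of a name in $S_\alpha$. Let $\mu'$ agree with $\mu^-$ on those branches and with $\mu$ elsewhere. The trigger is unchanged. Values, time-point atoms and bounds outside $B$ are preserved, together with their certificates.

The matches $\mu$ and $\mu^-$ agree on crossing names, and early tokens strictly precede late ones. So the non-metric bounds of $B$ are preserved too. Finally,
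$$t_{\mu'}(\alpha)=t_{\mu^-}(\alpha)\le t_\mu(\alpha),\qquad t_{\mu'}(\beta)=t_\mu(\beta).$$
Hence $b$ holds in $\mu'$ and is certified by $t_{\mu^-}(\alpha)$.

Otherwise, $o_0$ is in no branch of a name in $S_\beta$. We then use $\mu^+$ on those branches, and $b$ is certified by $t_{\mu^+}(\beta)-c$. ∎

### 3.3 Reduction to non-emptiness of TA

**Encodings of multi-timelines.** We use a simplified form of the encoding in [4]. A timeline of $x$ with values $v_0,\dots,v_n$ gives the *events*
$$(x,\mathit{beg},v_0),\ (x,v_0,v_1),\ \dots,\ (x,v_n,\mathit{end}),$$
stamped with the successive token boundaries. A *code* of a multi-timeline is an interleaving of these sequences with non-decreasing stamps.

A TA recognizes the codes by storing the current value of each variable. It uses one clock per variable to check durations, and a global clock that is never reset.

**Encoding of the rules by TA.**

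**Proposition 9.** *Suppose that all statements in the trigger rules of $P$ have width at most $W$. From $P$ and $W$ one can construct a TA accepting exactly the codes of the plans of $P$. Its non-emptiness is decidable in space polynomial in $|P|$ and $W$.*

*Proof.* We add one component for each statement $\mathcal E$, including those of trigger-less rules. Let $\mathcal E$ have $m$ names and $r$ bounds, and put $N=2W+2$. Each bound has its own pool of $N$ clocks.

A bound $\alpha+c\prec\beta$ is a *delay* if $c>0$, or if $c=0$ and it is strict. Its *source* is then $\alpha$ and its *target* is $\beta$. Every other bound is a *deadline*. It reads $\alpha-\beta\prec|c|$, with source $\beta$ and target $\alpha$.

A *record* lists the endpoints placed so far, and holds at most one clock from each pool. At an event, a *move* changes a record by placing zero or more new endpoints, subject to the following rules.

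- **Tokens.** The move may place $\mathsf s(o)$ only if the event starts a token with the variable and value of $o$. The endpoint $\mathsf e(o)$ is placed exactly at the next event of that variable. Time-point atoms are tested on the global clock when their endpoint is placed.
- **Delays.** On placing the source, the move takes a clock. The target must be placed at a later event. The clock is released at an event after the source and no later than the target, with the test $c\prec\text{clock}$.
- **Deadlines.** If the move places the source and leaves the target unplaced, it takes a clock. The clock is released when the target is placed, with the test $\text{clock}\prec|c|$.

A state of the component is a set of at most $1+2m+rN$ records. Initially, it is empty or contains only the empty record. A transition chooses one or more moves for every current record, performs all their tests, and passes to the set of resulting records. A state is accepting if all its records have placed all endpoints.

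Clocks are shared among records. A delay clock is reset whenever a move takes it. A deadline clock is reset when a move takes it and no record held it before the event.

For a trigger rule, we require at the start of every triggering token that some move, in one of its statements, place $\mathsf s(o_0)$. For a trigger-less rule, we require that one of its components be initially non-empty.

*Soundness.* In an accepting run, every move belongs to a sequence of moves from the empty record to a complete one. This sequence defines an assignment with the right values that satisfies the time-point atoms.

A delay clock is reset at the source, and further resets only lower its value. So its test implies the delay. A deadline clock is not reset while it is held, so its value is at least the time elapsed since the source. So its test implies the deadline. A deadline whose target is placed no later than its source holds automatically. The assignment is thus a match, and all rules hold.

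*Completeness.* Fix a code of a plan. For each statement of a trigger rule, take finite sets $X_b$ as in Definition 5. By Lemma 4, choose a chain of certified matches covering all triggers of its matches. For each trigger-less rule, choose one match of one statement, and certify each of its bounds by a singleton. Statements without a chosen match use the empty state.

The *cells* of a delay $b$ are the points of $X_b$ and the maximal open intervals of its complement. For a deadline, use $X_b+c$ instead. Number the cells consecutively. They have two properties.

- **(i)** A certified bound remains true if the time of its source is replaced by any time in the same cell. Indeed, that cell is a singleton or lies strictly on the correct side of the certifying point (shifted by $c$ for a deadline).
- **(ii)** Times whose cell numbers differ by at least $N$ are more than $|c|$ apart. Indeed, the closed interval between them contains at least $W+1$ singleton cells.

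Each chosen match places its endpoints at their events. When it needs a clock for a source in cell $j$, it takes clock $j\bmod N$. It releases a delay clock at the first later event that is its target or lies in a cell numbered at least $j+N$.

We show that a held clock was last reset in the cell $j$ of the holder's source. A delay clock remains held only through events in cells $j,\dots,j+N-1$. Any match taking it at such an event therefore has its source in cell $j$.

Now suppose that a match takes a deadline clock in cell $j$. Either the clock is reset at this event, or another match held it before the event. In the second case, the other source is at most $|c|$ in the past. By (ii), its cell $j'$ satisfies $j-N<j'\le j$. Since $j'\equiv j\pmod N$, we have $j'=j$, and the assertion follows by induction on the events.

Consequently, tests at targets succeed by (i), and earlier releases of delay clocks succeed by (ii).

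It remains to count records. Fix an event, and let $i_b$ be its cell for the bound $b$. After this event, the record of a match is determined by its placed endpoints and by the cell number of each source, truncated to the range $[i_b-N,i_b]$. All these data are monotone along the chain. Each of the $2m$ placement bits changes at most once, and each truncated number changes at most $N$ times. There are thus at most $1+2m+rN$ distinct records, and the code is accepted.

Finally, the number of clocks and the descriptions of states and transitions are polynomial in $|P|$ and $W$. Transitions can be guessed and checked on the fly. The space bound follows from Subsection 3.1. ∎

**Conclusion of the construction.**

**Theorem 10.** *TP with forward trigger rules is decidable and belongs to $\mathbf F_{\omega^\omega}$. It is in EXPSPACE if the trigger rules are non-punctual, and in PSPACE if they are light.*

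*Proof.* The last two assertions follow from Propositions 6, 8 and 9.

For the first, we remove links by attaching Boolean flags to tokens. Transition and duration functions ignore the flags, and quantifiers may temporarily test them. Suppose that $\mathcal E$ is obtained by linking $\mathcal E_1$ and $\mathcal E_2$ through $o\le^{e,e'}_{[a,a]}o'$. Introduce fresh flags $p$ and $p'$ for the variables of $o$ and $o'$, and make three changes.

1. Replace $\mathcal E$ by $\mathcal E_1$, requiring $o$ to carry $p$.
2. Add a trigger rule stating that every token with the value of $o'$ and flag $p'$ satisfies $\mathcal E_2$.
3. Impose on codes the formula $\mathsf G(\psi\to\mathsf F_{[a,a]}\psi')$. Here $\psi$ describes the $e$-events of tokens carrying $p$, and $\psi'$ describes the $e'$-events of tokens with the value of $o'$ and flag $p'$.

Erasing the flags from a solution of the new problem gives a solution of the old one. Conversely, put $p'$ on the tokens with the value of $o'$ that satisfy $\mathcal E_2$, and put $p$ on the tokens linked to one of them.

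After removing all links, make the flags part of the values. A quantifier over several values expands into a disjunction, or into several rules if it is a trigger. This costs one exponential and leaves only non-punctual patterns. By Propositions 6 and 9, it remains to decide whether a TA accepts a model of an MTL formula.

This reduces to MTL satisfiability in the usual way. Label each position by a transition of the TA, and express consecution and acceptance by untimed formulas. The first position represents time $0$. It must carry an initial transition enabled at the zero valuation, and it counts as a reset of every clock. For each test that a clock lies in $I$, and each maximal interval $J$ of the complement of $I$, add
$$\mathsf G\,\neg\bigl(\mathit{reset}\wedge(\neg\mathit{reset}\ \mathsf U_J\ \mathit{test})\bigr).$$
Here $\mathit{reset}$ and $\mathit{test}$ describe the transitions that reset this clock and that perform this test. The whole reduction is elementary. ∎

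## 4 Non-primitive recursive hardness of TP with a punctual pattern

We now show that no punctual pattern can be added to the EXPSPACE class.

**Theorem 11.** *Fix a punctual pattern $\Gamma$. TP is $\mathbf F_{\omega^\omega}$-hard for domains in which every statement of a trigger rule is qualitative or has pattern $\Gamma$.*

We reduce from reachability in *lossy channel machines*. Such a machine is a finite graph with distinct initial and final locations. Each transition in its set $\Delta$ writes or reads one letter. A path $\delta_1\cdots\delta_n$ from the initial to the final location is *feasible* if there is a strictly increasing map $\phi$ that sends each reading position $i$ to a position $\phi(i)<i$ writing the same letter. The existence of a feasible path is control-state reachability with one initially empty lossy channel, which is $\mathbf F_{\omega^\omega}$-hard [9, 19].

We may assume that every letter is written by some transition. We may also assume that successive reads along a path have different letters. To ensure this, follow every write by a write of one fresh letter, and every read by a read of that letter.

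*Proof.* Let $\Gamma$ have $m$ names, and take $z,H$ as in Definition 1. Translate $z$ so that $z(o_0)=0$. Choose $o_*\in H$ with $d=z(o_*)\ne0$.

**Encoding of paths.** The main variable $x$ has values $\Delta\cup\{\vdash,\dashv\}$ and durations $]0,\infty[$. Two trigger-less rules require $\vdash$ and $\dashv$ to occur. The transition function ensures that the timeline is then $\vdash\delta_1\cdots\delta_n\dashv$ if $d<0$, and $\vdash\delta_n\cdots\delta_1\dashv$ if $d>0$, for a path from the initial to the final location. Consider the following property.

> $(*)$ Every reading token has an interior point $\tau$ such that $\tau+d$ lies in a token writing the same letter.

**Claim 12.** *If the timeline satisfies $(*)$, its path is feasible. Conversely, every feasible path has a timeline satisfying $(*)$ in which each $\tau+d$ is interior to its token and the first token is arbitrarily long.*

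Property $(*)$ gives a non-decreasing map from reads to writes. It is strictly increasing because successive reads have different letters. By the choice of orientation, each write precedes its read in the path.

For the converse, we choose $\theta_1<\dots<\theta_n$ with $\theta_j=\theta_{\phi(j)}+|d|$ for every read $j$. After step $i$, we maintain $\theta_{\phi(j)}+|d|>\theta_i$ for all reads $j$ with $\phi(j)\le i<j$. For a write, choose a time slightly above the preceding one. For a read, the prescribed time exceeds the preceding one by the invariant, and the invariant persists because $\phi$ is increasing.

For large $T$, put $\tau_i=T+\theta_i$ if $d<0$, and $\tau_i=T-\theta_i$ if $d>0$. Then $\tau_{\phi(j)}=\tau_j+d$. Choose token boundaries so that $\tau_i$ is interior to the token of $\delta_i$. This proves the claim.

**Definition of the auxiliary variables and rules.** By (P3), there is $\varepsilon>0$ such that every vector within $2\varepsilon$ of $z$, in the maximum norm, satisfies all bounds between $H$ and its complement. Choose an integer $\ell$ such that $\ell\varepsilon$ exceeds $2\varepsilon$ plus the largest duration in $z$. Both $\varepsilon$ and $\ell$ depend only on $\Gamma$.

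We use $2m\ell+1$ *colours*. For each $0\le i<\ell$ and each name $o$, introduce a variable $y_{i,o}$ with unrestricted transitions and durations. If $o\in H$, its values are $\mathit{idle}$ and the pairs $(a,h)$ of a letter and a colour. Otherwise they are $\mathit{idle}$ and $\mathit{on}$. The trigger rules are as follows.

- **(R1)** For every token reading $a$ and every colour $h$, some token of some $y_{i,o_0}$ with value $(a,h)$ starts in its interior.
- **(R2)** Every token of $y_{i,o_0}$ with value $(a,h)$ triggers the pattern $\Gamma$. Each name $o$ ranges over $y_{i,o}$, with value $(a,h)$ if $o\in H$, and $\mathit{on}$ otherwise.
- **(R3)** Every token of $y_{i,o_*}$ with value $(a,h)$ starts within a token of $x$ writing $a$, endpoints included.

Rules (R1) and (R3) are qualitative, and the construction takes polynomial time.

**A plan gives a feasible path.** Fix a token $[p,q]$ reading $a$. For each colour $h$, rules (R1) and (R2) give an index $i$ and a match, with times $t$, whose trigger starts in $]p,q[$. For $o\in H$, put
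$$L(o)=t(\mathsf s(o))-z(o),\qquad R(o)=t(\mathsf e(o))-z(o).$$
A bound from $o$ to $o'$ in $H$ that is tight at $z$ has constant $z(o')-z(o)$. It therefore implies $L(o)\le R(o')$. Also, $p<L(o_0)<q$.

Suppose that $L(o_*)\le p$. By (P2), there is a tight path from $o_0$ to $o_*$. It contains an edge $o\to o'$ with $L(o)>p\ge L(o')$, whence
$$L(o')\le p<R(o').$$
At most one token of $y_{i,o'}$ satisfies these inequalities, and that token has one colour. So this case occurs for at most $m\ell$ colours.

Suppose that $L(o_*)\ge q$. A tight path from $o_*$ to $o_0$ similarly yields a name $o'$ with $L(o')<q\le R(o')$. This too occurs for at most $m\ell$ colours.

Some colour therefore has $\tau=L(o_*)\in\,]p,q[$. The token of $o_*$ starts at $\tau+d$, so (R3) gives $(*)$. By Claim 12, the path is feasible.

**A feasible path gives a plan.** Take a timeline for $x$ from Claim 12. For every reading token and every colour, choose a point $\sigma$ interior to that token, with $\sigma+d$ interior to the corresponding writing token. Choose all these points distinct.

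Let $\eta>0$ be smaller than $\varepsilon$, than half the distance between any two chosen points, and than the distance of each $\sigma$ and $\sigma+d$ from the token boundaries of $x$. The pattern $\Gamma$ has a solution, and every proper convex combination of a solution and $z$ is a solution. So there is a solution $t$ within $\eta$ of $z$.

For a point $\sigma$ with letter $a$ and colour $h$, put $j=\lfloor\sigma/\varepsilon\rfloor$ and $i=j\bmod\ell$. Place one token on each $y_{i,o}$:

- if $o\in H$, give it the value $(a,h)$ and the endpoint times of $o$ in $t+\sigma$;
- otherwise, give it the value $\mathit{on}$ and the endpoint times of $o$ in $t+j\varepsilon$.

Bounds within $H$, and within its complement, hold by translation. After subtracting $j\varepsilon$, the whole vector is within $2\varepsilon$ of $z$, so the remaining bounds hold too.

For $o\in H$, tokens arising from different points are disjoint by the choice of $\eta$. For $o\notin H$, two tokens on the same variable coincide if they have the same $j$, and we identify them. Otherwise their indices $j$ differ by at least $\ell$, and they are disjoint. All times are positive when $T$ is large. Filling the gaps with $\mathit{idle}$ tokens gives timelines that satisfy (R1)–(R3). ∎

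Theorems 10 and 11 give the dichotomy.

**Corollary 13.** *Let $\mathcal C$ be a set of patterns containing the qualitative ones. Consider TP for domains whose trigger rules are promised to use only patterns in $\mathcal C$. This problem is in EXPSPACE if $\mathcal C$ has no punctual member. Otherwise it is $\mathbf F_{\omega^\omega}$-hard, and hence not primitive recursive.*

**Corollary 14.** *TP with forward trigger rules and future TP with simple trigger rules are both $\mathbf F_{\omega^\omega}$-complete.*

*Proof.* By Theorem 10 and Proposition 3(4), it suffices to prove hardness of the second problem. Use only the variable $x$ above, with $d=1$. Require that every reading token $o$ have a token $o'$ writing the same letter with $o\le^{\mathsf s,\mathsf s}_{[1,1]}o'$. These rules are simple, and their future atoms are redundant. Durations are positive, so the rules give a strictly increasing map from reads to writes that are earlier in the path. Conversely, for a feasible path, start the token of $\delta_i$ at the time $\tau_i$ from Claim 12. ∎

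## 5 Hardness of TP with simple rules and non-singular intervals

It remains to match the space bounds of Theorem 10 under the standard semantics.

**Theorem 15.** *TP with non-punctual trigger rules is EXPSPACE-complete, and so is its restriction to simple rules with non-singular intervals. TP with light trigger rules is PSPACE-complete, and so is its restriction to simple rules with intervals in $\mathit{Intv}_{(0,\infty)}$.*

*Proof.* The upper bounds follow from Proposition 3 and Theorem 10.

In [4, Section 5], future TP with simple rules and intervals $[0,a]$ is proved PSPACE-hard. In that reduction, every name $o$ quantified in a trigger rule occurs in an atom $o_0\le^{\mathsf e,\mathsf s}_Io$. The future atoms are thus redundant, and the same reduction applies to the standard semantics.

For EXPSPACE-hardness, we use the exponential-width tiling problem [12], as does [4]. An instance gives tiles, horizontal and vertical compatibility relations, a first tile, a last tile, and $n$ in unary. It asks for a compatible tiling with $2^n$ columns and some number $k\ge2$ of rows that begins and ends with the given tiles.

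Use one variable, whose timeline has the form
$$\vdash r_1\ \#\ r_2\ \#\cdots\#\ r_{k-1}\ \#'\ r_k\dashv.$$
The $r_i$ are non-empty sequences of tiles, and those in $r_k$ are primed. The transition function and two trigger-less rules enforce this form, horizontal compatibility, and the first and last tiles.

As in [4], durations $[2,\infty[$ and rules with the atom $o_0\le^{\mathsf s,\mathsf e}_{[0,2]}o_0$ make every token last exactly $2$. Put $w=2^n+1$. The non-singular atom $o_0\le^{\mathsf s,\mathsf s}_{[2w,2w+1]}o$ then says that $o$ lies $w$ positions after $o_0$. We use it in simple rules requiring that, $w$ positions later:

- $\vdash$ and each $\#$ be followed by $\#$ or $\#'$;
- $\#'$ be followed by $\dashv$;
- each unprimed tile be followed by a vertically compatible tile, primed or not.

From any separator, steps of length $w$ lead through separators to the unique $\dashv$. So the separators occupy exactly the positions divisible by $w$, counting $\vdash$ as position $0$. Every row has length $2^n$, and plans correspond exactly to tilings. ∎

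## 6 Conclusions and future work

We have shown that dense-time TP needs neither simple rules nor the future semantics to be in EXPSPACE. For classes of patterns that include the qualitative ones, the problem is in EXPSPACE when no pattern is punctual, and is not primitive recursive otherwise. The light and forward classes extend the PSPACE and decidability results of [4] in the same way.

We have not classified the punctual patterns by decidability. Forward patterns give a decidable problem, while those used in [5, 6] give undecidable ones. The exact boundary between these cases remains open.
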